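# EXACT MINIMAX RATES FOR ERRATIC REGRESSION MEANS UNDER MEASUREMENT ERROR AND ARBITRARY DESIGN

Claude

*Autonomous unpublished manuscript*

*Abstract:* Hall, Penev and Tran showed that a regression mean of bounded variation can be estimated consistently when the explanatory variable is measured with error, and left the rate of convergence open. We determine the minimax rate for regression means of bounded $p$-variation, for every $L_q$ loss with $0<q<\infty$, and for every design distribution on a compact interval. The measurement error has a known, bounded, ordinary smooth density, whose Fourier transform may have zeros. The rate is the root of an explicit equation. We construct an estimator that attains it with no logarithmic loss. The estimator uses $p$, $q$ and bounds on the regression mean, its variation and the response variance, but no knowledge of the design. For positive error densities with regular tails, such as the Laplace, no estimator improves on the rate by more than a constant factor, even if the design is known. This lower bound lets the distribution of the response error depend on the explanatory variable. For independent response errors with finite Fisher information, and designs without atoms, it persists up to a power of $\log n$.

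*Key words and phrases:* Bounded variation, deconvolution, degenerate design, discontinuity, errors in variables, Haar series, Lepski's method, minimax risk.

## 1. Introduction

Suppose that we observe $n$ independent copies of a pair $(W,Y)$ generated by

$$W=X+U,\qquad Y=g(X)+V, \tag{1.1}$$

where $X$ is hidden, the measurement error $U$ has a known distribution, and $E(V|X)=0$. Hall, Penev and Tran (2018) studied this model when $g$ may have jumps or sharp peaks. Their Theorem 1 states that a constrained wavelet estimator satisfies $\int|\hat g-g|^q\to0$ in probability for each $q\in(0,\infty)$. It assumes, among other things, that $g$ has bounded variation, that $X$ has a continuous, compactly supported density of bounded variation, that $V$ is bounded, and that the densities of $X$ and $W$ can be estimated at a polynomial rate. They posed convergence rates as an open problem.

In this paper we replace consistency by the exact order of the minimax risk, separately for each design. Let $X$ have an arbitrary distribution $\mu$ on $[0,1]$, and let $g$ have bounded $p$-variation, where $p\ge1$; bounded variation is the case $p=1$. Let the characteristic function of $U$ decay like $|\omega|^{-\beta}$, where $\beta>1/2$. Write $\mu(x,b)=\mu([x-b,x+b])$ and define

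$$H(x,t,\lambda)=n\,t^2\,b^{2\beta-1}\mu(x,b)^2,\qquad\text{where } b=\lambda t^{p-q}, \tag{1.2}$$

$$\Psi_n(\lambda)=\int_0^1\!\!\int_0^1 t^{q-1}e^{-H(x,t,\lambda)}\,dx\,dt. \tag{1.3}$$

The function $\Psi_n$ is positive, continuous, nonincreasing and at most $1/q$. Hence there is a unique $\lambda_n=\lambda_n(\mu)$ such that

$$\Psi_n(\lambda_n)=\lambda_n. \tag{1.4}$$

To interpret (1.2), consider a feature of height $t$ and width $b$ at $x$. It uses $t^p$ of the available variation, and costs $t^qb$ if it is missed. The ratio of cost to variation is $\lambda$, and $H$ is the squared signal-to-noise ratio for detecting the feature.

We construct an estimator, not depending on $\mu$, for which $E\int_0^1|\hat g-g|^q\le C\lambda_n(\mu)$. For a class of errors that includes the Laplace, and with $V$ restricted only through its first two conditional moments, we show that every estimator has maximal risk at least $c\lambda_n(\mu)$. The constants depend on neither $n$ nor $\mu$, so the design may vanish, have atoms or be singular. Our estimator differs from that of Hall, Penev and Tran, and we make no claim about the rate of theirs.

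Rates in model (1.1) go back to Fan and Truong (1993), who used the deconvolution kernels of Carroll and Hall (1988) and Stefanski and Carroll (1990). They treated smooth $g$ and a smooth design density $f_X$ bounded away from zero. Comte and Taupin (2007) obtained the slower of the rates for estimating $gf_X$ and $f_X$. Chichignoud et al. (2017) gave adaptive pointwise rates over Hölder classes, again with $f_X$ bounded below. Delaigle and Meister (2011) allowed the characteristic function of $U$ to have zeros. In regression without measurement error, the effect of an irregular design on the rate has been studied by Gaïffas (2005), Antoniadis, Pensky and Sapatinas (2014) and Schmidt-Hieber and Zamolodtchikov (2024).

For functions of bounded variation, the closest work known to us is that of del Álamo and Munk (2020), which extends Donoho (1995). It concerns a known linear operator observed in white noise, so that there is no design. In one dimension, and for $q\ge1$, they found the rate $n^{-\min\{1/(2\beta+3),\,1/(q(2\beta+1))\}}$ for the $L_q$ norm, with upper and lower bounds differing by $(\log n)^2$. Their exponents reappear below when $p=1$ and the design is bounded below. In (1.1) the operator $g\mapsto E(Y|W=\cdot)$ depends on the unknown $\mu$, and other designs give other rates.

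We describe the estimator in Section 2 and evaluate $\lambda_n$ in examples in Section 3. The theorems are in Section 4, and the proofs follow it.

## 2. Methodology

### 2.1. Overview and notation

Fix $p\in[1,\infty)$ and $q\in(0,\infty)$. Let $\mathcal G_p$ be the class of functions $g:[0,1]\to[-1,1]$ such that $\sum_j|g(x_j)-g(x_{j-1})|^p\le1$ for all finite increasing sequences in $[0,1]$. Any known compact interval, and any known bound on $|g|$ and its variation, can be reduced to this case by rescaling. We write

$$d(g_1,g_2)=\int_0^1|g_1-g_2|^q,$$

and note that $d(g_1,g_2)\le2^q\{d(g_1,g_3)+d(g_3,g_2)\}$. The density of $U$ is $f_U$, the superscript $Ft$ denotes Fourier transform, and $\sigma^2>0$ is a known bound for $E(V^2|X)$.

A *cell* is a dyadic interval $I=[j2^{-\ell},(j+1)2^{-\ell})\subset[0,1]$, with the point 1 added to the last cell of each length. We first estimate a local mean of $g$ for each cell. We then combine cells of different lengths, and finally choose one tuning parameter from the data.

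### 2.2. Local means in the measurement error model

Fix an infinitely differentiable $\phi$, with $0\le\phi\le1$, that equals 1 on $[-3/2,3/2]$ and is supported in $(-5/2,5/2)$. For a cell $I$ with centre $x_I$ and length $|I|$, put $\phi_I(x)=\phi\{(x-x_I)/|I|\}$ and

$$N_I=\int\phi_Ig\,d\mu,\qquad D_I=\int\phi_I\,d\mu,\qquad g_I=N_I/D_I. \tag{2.1}$$

If $D_I=0$, set $g_I=g(x_I)$. Since the weights are nonnegative, $g_I$ lies between the infimum and supremum of $g$ near $I$, whatever $\mu$ may be. For this reason we never need to estimate a design density.

Let $K_I$ satisfy

$$\int K_I(w)f_U(w-x)\,dw=\phi_I(x)\ \text{ for }x\in[0,1],\qquad \|K_I\|_2^2\le C|I|^{1-2\beta}. \tag{2.2}$$

Lemma 1 shows that such a function exists; one may take the solution of least norm. Then $K_I(W)$ and $YK_I(W)$ have means $D_I$ and $N_I$. Their second moments are at most

$$v_I^2=\max\{1,\ (1+\sigma^2)\|f_U\|_\infty\|K_I\|_2^2\}.$$

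We estimate each mean by the method of Devroye et al. (2016). For $1\le j\le n$, take a median of the averages over $j$ disjoint blocks of $\lfloor n/j\rfloor$ observations. Form the closed interval with this centre and with radius $v_I(8j/n)^{1/2}$. Find the least $j$ for which the intervals numbered $j,\dots,n$ have a common point, and return the midpoint of their intersection.

Call the results $\hat D_I$ and $\hat N_I$. Let $\hat g_I$ be the point of $[-1,1]$ nearest to $\hat N_I/\hat D_I$ if $\hat D_I>0$, and let $\hat g_I=0$ otherwise.

### 2.3. Combining cells

Given an integer $m\ge0$, define, for $0\le k\le k_m=\lfloor m/q\rfloor$,

$$a_k=2^{-k},\qquad \ell_k=\lfloor m+k(p-q)\rfloor\ge0,\qquad b_k=2^{-\ell_k}. \tag{2.3}$$

Let $I_k(x)$ be the cell of length $b_k$ containing $x$, and put

$$J_k(x)=[\hat g_{I_k(x)}-2a_k,\ \hat g_{I_k(x)}+2a_k].$$

Take the largest $k\le k_m$ for which $[-1,1]\cap J_0(x)\cap\dots\cap J_k(x)$ is nonempty, and let $\hat g_m(x)$ be the midpoint of that set.

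Intersecting intervals is a device of Goldenshluger and Nemirovski (1997); see also Lepski, Mammen and Spokoiny (1997). There the radii reflect the standard errors. Here they are fixed in advance and tied to the cell lengths by (2.3), so that they do not involve the design.

### 2.4. Choosing the resolution

Put $M=\lceil\log_2n\rceil$ and $\tau=102\cdot8^q/(1-2^{-q})$. Let $\hat m$ be the largest $m\in\{0,\dots,M\}$ such that

$$d(\hat g_m,\hat g_j)\le2^{q+1}\tau\,2^{-j}\quad\text{for all }0\le j\le m. \tag{2.4}$$

Our estimator is $\hat g=\hat g_{\hat m}$, a finite Haar series. Rule (2.4) is that of Lepski (1990), with the usual roles exchanged: the bound on the bias is known, and the stochastic error is not.

## 3. Computation and Examples

### 3.1. Computing the estimator

If $|f_U^{Ft}(\omega)|\ge c(1+|\omega|)^{-\beta}$ for all $\omega$, we may define $K_I$ by $K_I^{Ft}(\omega)=\phi_I^{Ft}(\omega)/f_U^{Ft}(-\omega)$. For Laplace errors, with $f_U^{Ft}(\omega)=(1+s^2\omega^2)^{-1}$, this gives $K_I=\phi_I-s^2\phi_I''$. The procedure involves $O(n^{\max(1,p/q)})$ cells. The constants in Section 2 were chosen to keep the proofs simple, and have not been tuned numerically.

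### 3.2. Rates for particular designs

Put $\Gamma=2\beta+1$ and, for $\kappa\ge0$, $q_\kappa=(2+p\Gamma)/(\Gamma+2\kappa)$.

**Proposition 1.** *The following hold as $n\to\infty$.*

*(a) $\lambda_n\to0$ if and only if the support of $\mu$ is $[0,1]$.*

*(b) For every $\mu$ we have $\lambda_n\ge c\,r_n$, where*

$$r_n=n^{-q/(2+p\Gamma)}\ \text{ if }q<q_0,\qquad r_n=(n^{-1}\log n)^{1/\Gamma}\ \text{ if }q\ge q_0.$$

*If $\mu(J)/|J|$ is bounded away from zero over intervals $J\subset[0,1]$, then $\lambda_n\asymp r_n$.*

*(c) If $\mu$ has a density $f_X(x)\asymp\operatorname{dist}(x,Z)^\kappa$, where $Z\subset[0,1]$ is finite and nonempty and $\kappa>0$, then*

$$\lambda_n\asymp\begin{cases}n^{-q/(2+p\Gamma)}&\text{if }q<q_\kappa,\\ \{n^{-1}(\log n)^{2\kappa}\}^{1/(\Gamma+2\kappa)}&\text{if }q=q_\kappa,\\ n^{-1/(\Gamma+2\kappa)}&\text{if }q>q_\kappa.\end{cases}$$

Case (c) is natural in the setting of Hall, Penev and Tran, since a continuous, compactly supported density vanishes at the ends of its support.

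For illustration take $p=1$ and Laplace errors, so that $\beta=2$. If the design density is bounded below, however rough it is, the rates for integrated absolute and squared error are $n^{-1/7}$ and $(n^{-1}\log n)^{1/5}$. For the Beta$(2,2)$ design they are $\{n^{-1}(\log n)^2\}^{1/7}$ and $n^{-1/7}$.

## 4. Theoretical Properties

**Assumption A1.** (a) $X$ has a distribution $\mu$ on $[0,1]$; (b) $g\in\mathcal G_p$; (c) $U$ is independent of $(X,V)$; and (d) $E(V|X)=0$ and $E(V^2|X)\le\sigma^2$.

**Remark 1.** The design need not have a density, and $V$ may be unbounded and heteroscedastic. For $p>1$ the class $\mathcal G_p$ contains a Hölder ball of exponent $1/p$, and hence functions of unbounded variation.

**Assumption A2.** (a) $f_U$ is bounded; and (b) for some $\beta>1/2$ and $c>0$, $|f_U^{Ft}(\omega)|\ge c(1+|\omega|)^{-\beta}$ on a measurable set $\mathcal S$ that meets every interval of some fixed length in a set of measure bounded away from zero.

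**Theorem 1.** *If Assumptions A1 and A2 hold then, for all $n\ge1$, the estimator $\hat g$ of Section 2.4 satisfies*

$$E\int_0^1|\hat g-g|^q\le C\,\lambda_n(\mu), \tag{4.1}$$

*where $C$ depends only on $p$, $q$, $\sigma$, $\beta$, $f_U$ and the choice of kernels in (2.2).*

**Remark 2.** Assumption A2 is needed only for the rate. For any known error distribution, the functions $x\mapsto EK(x+U)$ with $K$ bounded are dense in $C[0,1]$. Indeed, they include $\cos\omega x$ and $\sin\omega x$ for all small $\omega$, whose closed span contains the polynomials; compare Meister (2007). We can therefore choose kernels $K_{I,n}$, bounded by $n^{1/4}$, that solve the equation in (2.2) with uniform error tending to zero for each $I$. Using ordinary sample means then gives $\hat g_I\to g_I$ in probability whenever $D_I>0$. By Lemma 3 below, $E\,d(\hat g,g)\to0$ under A1 whenever $\mu$ has support $[0,1]$.

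For the lower bounds we ask that $f_U$ be positive and have regular tails.

**Assumption A3.** (a) $f_U$ is bounded away from zero on compact sets; (b) $|f_U^{Ft}(\omega)|\le C(1+|\omega|)^{-\beta}$, where $\beta>1/2$; and (c) for some integer $r>\beta-1/2$, $f_U$ has $r$ continuous derivatives outside a compact set, and there $|f_U'|+|f_U^{(r)}|\le Cf_U$.

**Remark 3.** Both A2 and A3 hold for the Laplace density, with $\beta=2$, and for its $j$-fold convolution, with $\beta=2j$. They also hold, with $\beta=3$, for the convolution of a Laplace and a uniform density, whose Fourier transform has infinitely many zeros. A uniform density satisfies A2 but not A3.

**Theorem 2.** *If Assumption A3 holds, there is a constant $c>0$, depending only on $p$, $q$, $\sigma$, $\beta$ and $f_U$, with the following property. For every $n$, every $\mu$ and every estimator $\tilde g$, which may depend on $\mu$, there are a function $g$ and a bounded error $V$, satisfying Assumption A1, such that*

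$$P\Big\{\int_0^1|\tilde g-g|^q\ge c\,\lambda_n(\mu)\Big\}\ge c. \tag{4.2}$$

Thus, when A2 and A3 hold with the same $\beta$, the minimax risk over the models in A1 with design $\mu$ lies between two constant multiples of $\lambda_n(\mu)$. Not knowing the design costs at most a constant factor.

In Theorem 2 the distribution of $V$ depends on $X$. Hall, Penev and Tran take $V$ independent of $X$, and the last theorem covers that smaller model.

**Theorem 3.** *Suppose that Assumption A3 holds and that $\mu$ has no atoms. Let $X$, $U$ and $V$ be independent, and let $V$ have zero mean and a known density $f_V$ with finite Fisher information. Then*

$$\inf_{\tilde g}\sup_{g\in\mathcal G_p}E\int_0^1|\tilde g-g|^q\ge c\,\lambda_n(\mu)\{\log(n+1)\}^{-1-q/2}, \tag{4.3}$$

*where $c>0$ does not depend on $n$ or $\mu$. In those cases of Proposition 1(b) and (c) where $\lambda_n$ has the order of a pure power of $n$, the logarithm can be deleted, with $c$ then depending on $\mu$.*

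We do not know whether a logarithmic factor can be gained in the remaining cases of the independent model. Nor do we address adaptation to $p$, or rates for supersmooth errors.

## Supplementary Material: Proofs

We write $\gamma=2\beta-1>0$. The symbols $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, and they depend on $\mu$ only when we treat the particular designs of Proposition 1.

### S1. Local means

**Lemma 1.** *Under A2, (2.2) has a solution for every cell $I$.*

*Proof.* We use the Logvinenko–Sereda theorem (see Kovrijkine (2001)). It states that, for a set $\mathcal S$ as in A2, $\int_{\mathbb R}|F|^2\le C\int_{\mathcal S}|F|^2$ for all $F\in L_2$ whose Fourier transform vanishes outside $[-2,2]$.

Let $\chi\ge0$ be a nonzero Schwartz function with Fourier transform supported in $[-1,1]$, and put $\rho=(1+|\cdot|)^{-\beta}*\chi$. Then $\rho(\omega)\asymp(1+|\omega|)^{-\beta}$, and $\rho\in L_2$ because $\beta>1/2$. If $\alpha$ is a finite real combination of point masses in $[0,1]$, the theorem applies to $F=\rho\,\alpha^{Ft}$. With Plancherel's identity it gives

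$$\int(1+|\omega|)^{-2\beta}|\alpha^{Ft}|^2\le C\int_{\mathcal S}|f_U^{Ft}\alpha^{Ft}|^2\le C\|f_U*\alpha\|_2^2.$$

By scaling, $\int(1+|\omega|)^{2\beta}|\phi_I^{Ft}|^2\le C|I|^{-\gamma}$. Fourier inversion and the Cauchy–Schwarz inequality now give

$$\Big|\int\phi_I\,d\alpha\Big|\le C|I|^{-\gamma/2}\|f_U*\alpha\|_2.$$

Hence $f_U*\alpha\mapsto\int\phi_I\,d\alpha$ is a well-defined linear functional on a subspace of $L_2$, with norm at most $C|I|^{-\gamma/2}$. Its Riesz representer satisfies (2.2). $\square$

**Lemma 2.** *Under A1 and A2, for every cell $I$ and $0<a\le1$,*

$$P(|\hat g_I-g_I|>a)\le22\exp(-c_1na^2|I|^\gamma D_I^2).$$

*Proof.* The first step is the argument of Devroye et al. (2016). Consider either of the two means. Since $\lfloor n/j\rfloor\ge n/(2j)$, Chebyshev's inequality shows that a block average misses the mean by more than $v_I(8j/n)^{1/2}$ with probability at most $1/4$. By Hoeffding's inequality, the $j$th interval misses the mean with probability at most $e^{-j/8}$.

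So, with probability at least $1-9e^{-j/8}$, all the intervals numbered $j,\dots,n$ contain the mean. The estimate then lies in the $j$th interval, and its error is at most $v_I(32j/n)^{1/2}$. For $0<u\le1$, take $j=\lfloor nu^2/(32v_I^2)\rfloor$. The error then exceeds $u$ with probability at most $11\exp\{-nu^2/(256v_I^2)\}$, a bound that is trivial if $j=0$.

We may assume that $D_I>0$. Take $u=aD_I/4$. If both errors are at most $u$, then $\hat D_I\ge3D_I/4$ and

$$|\hat g_I-g_I|\le|\hat N_I-g_I\hat D_I|/\hat D_I\le2u/\hat D_I\le a.$$

The result follows because $v_I^2\le C|I|^{-\gamma}$. $\square$

### S2. A deterministic inequality

With the notation of (2.3), define

$$T_m=\sum_{k=1}^{k_m}a_k^q\sum_{I:\,|I|=b_k}|I|\,\mathbf 1(|\hat g_I-g_I|>a_k).$$

**Lemma 3.** *If $g\in\mathcal G_p$ then, for any values $\hat g_I\in[-1,1]$ and each $0\le m\le M$,*

$$d(\hat g,g)\le C\Big(2^{-m}+\sum_{j=1}^mT_j\Big),$$

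*where $C$ depends only on $q$.*

*Proof. Step 1: Counting cells.* Let $\Omega(x)$ be the supremum of $\sum_j|g(x_j)-g(x_{j-1})|^p$ over increasing sequences in $[0,x]$. Then $|g(y)-g(x)|^p\le\Omega(y)-\Omega(x)$ for $x<y$. The Stieltjes measure $\nu$ of $\Omega$ on $[0,1]$ has mass at most 1, and $|g(y)-g(x)|^p\le\nu([x,y])$.

Fix $m$ and put $\lambda=2^{-m}$. By (2.3), $\lambda a_k^p\le a_k^qb_k\le2\lambda a_k^p$. Call a cell of length $b_k$ *$k$-heavy* if $\nu(I)>a_k^p/5$. We claim that

$$\sum_{k=0}^{k_m}a_k^q\sum_{I\ k\text{-heavy}}|I|\le\frac{20\lambda}{1-2^{-q}}. \tag{S.1}$$

For each $x$, let $j(x)$ be the least $k$, if there is one, for which $I_k(x)$ is $k$-heavy.

Suppose that $q\ge p$, so that $I_k(x)$ is nondecreasing in $k$. The left side of (S.1) is at most

$$2\lambda\int\sum_{k:\ I_k(x)\ k\text{-heavy}}\frac{a_k^p}{\nu\{I_k(x)\}}\,\nu(dx).$$

For $k\ge j(x)$ we have $\nu\{I_k(x)\}>a_{j(x)}^p/5$. The integrand is therefore at most $5/(1-2^{-p})\le10$, which gives (S.1).

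Suppose instead that $q<p$, so that $I_k(x)$ is nonincreasing in $k$. The left side of (S.1) is at most $(1-2^{-q})^{-1}\int a_{j(x)}^q\,dx$, the integral being over the set where $j(x)$ exists. The distinct cells $I_{j(x)}(x)$ partition that set, and $j(\cdot)$ is constant on each. Each such cell satisfies $a_j^q|I|\le2\lambda a_j^p\le10\lambda\nu(I)$. Summing gives (S.1).

*Step 2: Fixed $m$.* We always have $g(x)\in J_0(x)$. If $g(x)$ belongs to $J_0(x),\dots,J_k(x)$, then $\hat g_m(x)\in J_k(x)$, and so $|\hat g_m(x)-g(x)|\le4a_k$. Consider the first $k$ for which $g(x)\notin J_k(x)$, and note that $a_{k_m}^q\le2^q\lambda$. We obtain

$$|\hat g_m(x)-g(x)|^q\le8^q\Big[\lambda+\sum_{k=1}^{k_m}a_k^q\,\mathbf 1\{g(x)\notin J_k(x)\}\Big].$$

If $g(x)\notin J_k(x)$ and $I=I_k(x)$, then either $|\hat g_I-g_I|>a_k$ or $|g_I-g(x)|>a_k$. Let $I^*$ be the union of $I$ and up to two cells of the same length on each side. By (2.1), $|g_I-g(x)|^p\le\nu(I^*)$. In the second case, therefore, one of the at most five cells in $I^*$ is $k$-heavy. Each cell lies in at most five sets $I^*$, so (S.1) yields

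$$d(\hat g_m,g)\le8^q\{\lambda+100\lambda/(1-2^{-q})+T_m\}.$$

In particular,

$$T_m\le2^{-m}\quad\text{implies}\quad d(\hat g_m,g)\le\tau2^{-m}. \tag{S.2}$$

*Step 3: The selected index.* Let $m'$ be the largest integer not exceeding $m$ such that $T_j\le2^{-j}$ for all $j\le m'$. It exists because $T_0=0$. By (S.2), $m'$ satisfies (2.4), so $\hat m\ge m'$. Applying (2.4) to $\hat m$ with $j=m'$, and using (S.2) again, gives $d(\hat g,g)\le C2^{-m'}$. Finally, either $m'=m$ or $2^{-m'}<2T_{m'+1}$. $\square$

### S3. Properties of $\lambda_n$, and proof of Proposition 1

Since $\Psi_n$ is nonincreasing,

$$\lambda_n\text{ lies between }\lambda\text{ and }\Psi_n(\lambda),\quad\text{for every }\lambda>0. \tag{S.3}$$

Put $\eta=2+(p-q)\Gamma$, which is positive exactly when $q<q_0$. As $\int_0^1\mu(x,b)\,dx\le2b$, we have $\mu(x,b)\le4b$ on a set of measure at least $1/2$. Hence

$$\Psi_n(\lambda)\ge\frac12\int_0^1t^{q-1}\exp(-16n\lambda^\Gamma t^\eta)\,dt. \tag{S.4}$$

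Taking $\lambda=1/n$ and $t\ge1/2$ shows that, for all $n$ and $\mu$,

$$\lambda_n\ge c/n. \tag{S.5}$$

**Lemma 4.** *There is $\delta>0$, depending only on $p$, $q$ and $\beta$, such that $\Psi_n(L\lambda_n)\le CL^{-\delta q}\lambda_n$ whenever $1\le L\le1/\lambda_n$.*

*Proof.* By monotonicity we may assume that $L$ exceeds a large constant. Write $\lambda=\lambda_n$, take $\delta=\min[\gamma/4,\,1/\{2\max(p,q)\}]$, and put $\theta=L^\delta$.

For $t\le1/\theta$, substitute $s=\theta t$. Then $L\lambda t^{p-q}\ge L^{1/2}\lambda s^{p-q}$, so

$$H(x,t,L\lambda)\ge\theta^{-2}L^{\gamma/2}H(x,s,\lambda)\ge H(x,s,\lambda).$$

This range of $t$ therefore contributes at most $\theta^{-q}\lambda$ to $\Psi_n(L\lambda)$.

Now fix $x$ and $t>1/\theta$, and put $b'=L\lambda t^{p-q}$. For $s\in[t/2,t]$ we have $\lambda s^{p-q}\le2^qb'/L\le b'/2$. Thus, if $|y-x|\le b'/2$,

$$H(y,s,\lambda)\le(2^q/L)^\gamma H(x,t,L\lambda).$$

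Also $t^q\min(b',1)=\min(L\lambda t^p,t^q)\ge L^{1/2}\lambda$, because $L\lambda\le1$. Restricting (1.3) to these $y$ and $s$ gives

$$\lambda=\Psi_n(\lambda)\ge cL^{1/2}\lambda\exp\{-(2^q/L)^\gamma H(x,t,L\lambda)\}.$$

For large $L$ it follows that $H(x,t,L\lambda)\ge(L/2^q)^\gamma$. In addition, $H(x,t,L\lambda)\ge L^\gamma H(x,t,\lambda)\ge2H(x,t,\lambda)$. Averaging these two bounds shows that the range $t>1/\theta$ contributes at most $\lambda\exp\{-(L/2^q)^\gamma/2\}$. $\square$

*Proof of Proposition 1.* We use (S.3) throughout.

(a) If $\mu$ has full support then $\Psi_n(\lambda)\to0$ for each $\lambda$, by dominated convergence. Otherwise $\mu$ vanishes on an interval. Then $H=0$ for $x$ in the middle half of that interval, $t\ge1/2$ and small $\lambda$, so $\lambda_n$ is bounded away from zero.

(b) If $\eta>0$, take $\lambda=r_n$, so that $n\lambda^\Gamma=\lambda^{-\eta/q}$. Restricting (S.4) to $t^q\le\lambda$ gives $\Psi_n(\lambda)\ge c\lambda$. If $\eta\le0$, take $\lambda$ to be a small multiple of $r_n$. Restricting (S.4) to $t\ge1/2$ gives $\Psi_n(\lambda)\ge\lambda$ for large $n$.

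For the upper bounds, the range $t^q\le\lambda$ contributes at most $\lambda/q$ to $\Psi_n(\lambda)$. On the remaining range $b\le1$, so $H\ge cn\lambda^\Gamma t^\eta$. If $\eta>0$ this gives $\Psi_n(\lambda)\le\lambda/q+C(n\lambda^\Gamma)^{-q/\eta}$, and we take $\lambda=r_n$. If $\eta\le0$ it gives $q\Psi_n(\lambda)\le\lambda+\exp(-cn\lambda^\Gamma)$, and we take a large multiple of $r_n$.

(c) Put $z(x)=\operatorname{dist}(x,Z)$. For $b\le1$,

$$cb\,z(x)^\kappa\le\mu(x,b)\le Cb\{z(x)+b\}^\kappa.$$

Using the left inequality and integrating over $x$, we find that

$$\Psi_n(\lambda)\le\lambda/q+C(n\lambda^\Gamma)^{-1/(2\kappa)}\int_{\lambda^{1/q}}^1t^{\zeta-1}\,dt,\qquad\zeta=q-\frac{\eta}{2\kappa}.$$

Here $\zeta$ has the sign of $q-q_\kappa$. In each of the three cases, the right side is $O(\lambda)$ when $\lambda$ is the stated rate.

It remains to prove the lower bounds, with $\lambda$ still the stated rate. For $q<q_\kappa$, use (b). For $q>q_\kappa$, we have $H\le C$ when $t\ge1/2$ and $z(x)\le\lambda$, so $\Psi_n(\lambda)\ge c\lambda$.

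For $q=q_\kappa$, put $z_t=\lambda t^{-q}/\log n$. If $\lambda^{1/q}\le t\le(\log n)^{-1/p}$ then $b\le z_t\le1$, and $H\le C$ whenever $z(x)\le z_t$. Integrating over this range of $t$ gives $\Psi_n(\lambda)\ge c\int t^{q-1}z_t\,dt\ge c\lambda$. $\square$

### S4. Proof of Theorem 1

Choose $c_2\in(0,2^{-p}]$ so that $4(2^pc_2)^\gamma\le c_1$. Fix $m$ and $1\le k\le k_m$. Let $I$ be a cell of length $b_k$, let $x\in I$, and let $t\in[a_k,2a_k]$. Then

$$c_22^{-m}t^{p-q}\le2^pc_2b_k\le b_k,$$

and $\phi_I=1$ on $[x-b_k,x+b_k]$. Therefore $H(x,t,c_22^{-m})\le c_1na_k^2b_k^\gamma D_I^2$. By Lemma 2,

$$a_k^q|I|\,P(|\hat g_I-g_I|>a_k)\le C\int_{a_k}^{2a_k}\!\!\int_It^{q-1}\exp\{-H(x,t,c_22^{-m})\}\,dx\,dt.$$

Summing over $I$ and $k$ gives $ET_m\le C\Psi_n(c_22^{-m})$.

If $\lambda_n>c_2$, then (4.1) follows from $d(\hat g,g)\le2^q$. Otherwise let $m$ be the largest element of $\{0,\dots,M\}$ with $c_22^{-m}\ge\lambda_n$. Then $2^{-m}\le C\lambda_n$, by maximality if $m<M$ and by (S.5) if $m=M$. Lemmas 3 and 4 give

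$$E\,d(\hat g,g)\le C\lambda_n+C\lambda_n\sum_{j=1}^m(c_22^{-j}/\lambda_n)^{-\delta q}\le C\lambda_n.\qquad\square$$

### S5. Proof of Theorem 2

**Lemma 5.** *Under A3 there is a positive function $f_*$ such that $f_U(w-x)\ge f_*(w)$ for all real $w$ and $x\in[0,1]$, and such that the following holds. If $h$ vanishes outside an interval $I\subset[0,1]$, $|h|\le1$, and $\int x^jh\,d\mu=0$ for $0\le j<r$, then*

$$\int\frac{\{f_U*(h\mu)\}^2}{f_*}\le C|I|^\gamma\mu(I)^2.$$

*Proof.* Choose $R$ so that A3(c) applies at $w-x$ whenever $|w|\ge R$ and $x\in[0,1]$. There $\log f_U$ has a bounded derivative, so $f_U(w-x)\asymp f_U(w)$. For a small $c$, take $f_*(w)=cf_U(w)$ when $|w|\ge R$, and $f_*(w)=c$ otherwise.

For $|w|\ge R$, Taylor expansion in $x$ and the moment conditions give $|f_U*(h\mu)(w)|\le C|I|^r\mu(I)f_*(w)$. This range contributes at most $C|I|^{2r}\mu(I)^2$, which suffices because $2r>\gamma$.

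The moment conditions also give $|(h\mu)^{Ft}(\omega)|\le\mu(I)\min(1,|\omega|^r|I|^r)$. By Plancherel's identity, the range $|w|<R$ contributes at most

$$C\mu(I)^2\int|\omega|^{-2\beta}\min(1,|\omega|^{2r}|I|^{2r})\,d\omega=C|I|^\gamma\mu(I)^2.\qquad\square$$

We use Assouad's method (see Tsybakov (2009)) with a sparse prior of the kind used by Donoho and Johnstone (1994). The prior is spread over many scales, and the perturbations are adapted to $\mu$.

By Remez's inequality there is $c_0=c_0(r)>0$ with the following property: a polynomial of degree at most $r$, with supremum norm 1 on an interval, has modulus at least $c_0$ on half of that interval. Fix $A\ge2$ so large that $1/(A-1)\le c_0/2$ and $1/(A^q-1)\le1/4$. Write $\lambda=\lambda_n$.

*Step 1: Intervals.* Put $t_k=A^{-k}$. Use the levels $k=0,\dots,k_*$, where $k_*$ is the largest integer with $t_{k_*}^q\ge q\lambda/2$. At level $k$, partition $[0,1]$ into intervals of length

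$$w_k=1\big/\big\lceil A^p\lambda^{-1}t_k^{q-p}\big\rceil.$$

Since $A^{-p}\lambda t_k^{p-q}\le2/q$, we have $t_k^qw_k\asymp\lambda t_k^p$. Also $w_k\le\lambda t^{p-q}$ for $t\in[t_{k+1},t_k]$.

Intervals at different levels are regarded as distinct. For $I$ at level $k$ put

$$t_I=t_k,\qquad e_I=\exp\{-nt_{k+1}^2w_k^\gamma\mu(I)^2\}.$$

Then $e^{-H(x,t,\lambda)}\le e_I$ for $x\in I$ and $t\in[t_{k+1},t_k]$. The range $t\le t_{k_*+1}$ contributes at most $\lambda/2$ to (1.3). Hence $\lambda/2\le q^{-1}\sum_It_I^q|I|e_I$, and so

$$B:=\sum_It_I^pe_I\ge c_3>0. \tag{S.6}$$

*Step 2: Regression functions.* For each $I$, choose a nonzero polynomial of degree at most $r$ that is orthogonal to $1,\dots,x^{r-1}$ with respect to $\mu$ on $I$. This is possible because we impose $r$ linear conditions on $r+1$ coefficients. Scale it to have supremum norm 1 on $I$, set it to zero elsewhere, and call the result $h_I$. Its total variation is at most $2r+2$.

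For a vector $\xi=(\xi_I)$ of zeros and ones, and a small constant $\epsilon>0$, put

$$g_\xi=\epsilon\sum_It_I\xi_Ih_I,\qquad\|\xi\|=\sum_It_I^p\xi_I.$$

Then $|g_\xi|\le2\epsilon$. Call $\xi$ *admissible* if $\|\xi\|\le2$.

To bound the $p$-variation, note that for $u_k\in[0,2]$,

$$\Big(\sum_kt_ku_k\Big)^p\le C\sum_kt_k^pu_k. \tag{S.7}$$

This is clear for $p=1$. For $p>1$, put $Q=\sum_kt_k^pu_k$. Bound $t_ku_k$ by $2t_k$ when $t_k^p\le Q$, and by $Qt_k^{1-p}$ otherwise. Both geometric series are at most $CQ^{1/p}$, which proves (S.7).

Apply (S.7) to each increment of $g_\xi$, with $u_k$ the absolute increment of the level-$k$ part of $\sum_I\xi_Ih_I$. Summing along any increasing sequence gives

$$\sum_j|g_\xi(x_j)-g_\xi(x_{j-1})|^p\le C\epsilon^p\|\xi\|.$$

So $g_\xi\in\mathcal G_p$ for all admissible $\xi$, if $\epsilon$ is small.

Next we bound distances from below. Given $\xi$ and $\xi'$, let $G_k$ be the union of the level-$k$ intervals where they differ. Let $G_k'$ be the part of $G_k$ on which the corresponding $|h_I|$ is at least $c_0$. The sets $G_k'\setminus\bigcup_{j<k}G_j$ are disjoint, and on the $k$th of them $|g_\xi-g_{\xi'}|\ge\epsilon t_kc_0/2$. By the choice of $A$,

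$$d(g_\xi,g_{\xi'})\ge c\epsilon^q\sum_kt_k^q\Big(\tfrac12|G_k|-\sum_{j<k}|G_j|\Big)\ge\frac{c\epsilon^q}4\sum_kt_k^q|G_k|.$$

Therefore

$$d(g_\xi,g_{\xi'})\ge c\epsilon^q\lambda\,\Delta(\xi,\xi'),\qquad\Delta(\xi,\xi')=\sum_It_I^p\,\mathbf 1(\xi_I\ne\xi_I'). \tag{S.8}$$

*Step 3: Testing.* Put $s=\min(\sigma,1)$ and take $\epsilon\le s/4$. Let $Y=\pm s$ with probabilities $\{1\pm g_\xi(X)/s\}/2$, and let $U$ be independent of $(X,Y)$. Then $V=Y-g_\xi(X)$ is bounded and satisfies A1(c) and (d).

The density of $(W,Y)$ at $(w,\pm s)$ is at least $f_*(w)/4$. Changing $\xi_I$ from 0 to 1 adds $\pm(2s)^{-1}\epsilon t_I\,f_U*(h_I\mu)(w)$ to it. By Lemma 5, the $\chi^2$ divergence for one observation is at most $C\epsilon^2t_I^2|I|^\gamma\mu(I)^2$. For small $\epsilon$ this is at most $n^{-1}\log(1/e_I)$.

Thus, if $P_0$ and $P_1$ are the two distributions of the whole sample and $\mathcal L=dP_1/dP_0$, then $E_1\mathcal L\le1/e_I$. This holds whatever the other components of $\xi$ are.

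Now let the $\xi_I$ be independent, with

$$\pi_I=P(\xi_I=1)=e_I\min(B,1)/(3B)\le e_I/3.$$

Condition on the components other than $\xi_I$. By Markov's inequality, any guess of $\xi_I$ is wrong with probability at least

$$\int\min\{(1-\pi_I)\,dP_0,\ \pi_I\,dP_1\}\ge\pi_IP_1\Big(\mathcal L\le\frac{1-\pi_I}{\pi_I}\Big)\ge\frac{\pi_I}2.$$

Since $E\|\xi\|\le1/3$, the other components contribute at most 1 to $\|\xi\|$ with probability at least $2/3$. On that event $\xi$ is admissible for both values of $\xi_I$.

Let $\hat\xi$ minimise $d(\tilde g,g_{\xi'})$ over admissible $\xi'$. By the last two bounds and (S.6),

$$E\{\Delta(\hat\xi,\xi)\,\mathbf 1(\xi\text{ admissible})\}\ge\frac13\sum_It_I^p\pi_I\ge c_4:=\frac{\min(c_3,1)}9.$$

As $\Delta\le4$ for admissible pairs, there is an admissible $\xi$ under which $P\{\Delta(\hat\xi,\xi)\ge c_4/2\}\ge c_4/8$. Finally, $d(g_{\hat\xi},g_\xi)\le2^{q+1}d(\tilde g,g_\xi)$, so (4.2) follows from (S.8). $\square$

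### S6. Proof of Theorem 3

Let $\mathcal R$ be the left side of (4.3). Suppose that $0<t\le1$ and that $I_1,\dots,I_N$ are disjoint intervals in $[0,1]$ with

$$Nt^p\le1,\qquad nt^2|I_j|^\gamma\mu(I_j)^2\le C_0\ \text{ for each }j. \tag{S.9}$$

We first show that, with $c$ depending on $C_0$,

$$\mathcal R\ge c\,t^q\sum_j|I_j|. \tag{S.10}$$

The theorem of Hobby and Rice (1965) states that, given $r$ integrable functions on an interval carrying a finite nonatomic measure, some function with values $\pm1$ and at most $r$ sign changes is orthogonal to all of them. Let $h_j$ be such a function on $I_j$ for $1,\dots,x^{r-1}$ and $\mu$, extended by zero. Let $h_0$ vanish on the $I_j$, and elsewhere equal $-1$ to the left of a point $x_0$ and $+1$ from $x_0$ onwards. Choose $x_0$ so that $\int h_0\,d\mu=0$.

For $\xi\in\{-1,1\}^N$ put $g_\xi=a(h_0+\sum_j\xi_jh_j)$, where $a=\epsilon t$. This function takes only the values $\pm a$, each on a set of $\mu$-measure $1/2$. It changes sign at most $(r+3)N$ times, so it belongs to $\mathcal G_p$ for small $\epsilon$.

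The density of $(W,Y)$ is at least $f_*(w)\{f_V(y-a)+f_V(y+a)\}/2$. Reversing $\xi_j$ changes it by

$$\pm\{f_V(y-a)-f_V(y+a)\}\,f_U*(h_j\mu)(w).$$

Since the Fisher information is finite,

$$\int\frac{\{f_V(y-a)-f_V(y+a)\}^2}{f_V(y-a)+f_V(y+a)}\,dy\le2\int\{f_V^{1/2}(y-a)-f_V^{1/2}(y+a)\}^2dy\le Ca^2.$$

By Lemma 5 and (S.9), the $\chi^2$ divergence for one observation is at most $1/n$ when $\epsilon$ is small. The two sample distributions are then at total variation distance at most $(e-1)^{1/2}/2<1$. Since $d(g_\xi,g_{\xi'})=(2a)^q\sum_j|I_j|\,\mathbf 1(\xi_j\ne\xi_j')$, Assouad's lemma gives (S.10).

To deduce (4.3), use the intervals from Step 1 of Section S5, and put $\Lambda=\log(n+1)$. By (S.5) there are at most $C\Lambda$ levels, and

$$\sum_It_I^p=\sum_kt_k^p/w_k\le C/\lambda_n\le Cn.$$

For small $c'$, the intervals with $e_I\le c'/n$ therefore contribute at most $c_3/2$ to (S.6). So some level $k$ has $N'$ intervals with $e_I>c'/n$, where $N't_k^p\ge c/\Lambda$. Each of them satisfies $nt_k^2w_k^\gamma\mu(I)^2\le C\Lambda$.

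Apply (S.10) to $N=\min(N',\lfloor t_k^{-p}\rfloor)$ of these intervals, with $t=t_k(\Lambda^{-1}\log2)^{1/2}$. This gives

$$\mathcal R\ge c\Lambda^{-q/2}Nt_k^qw_k\ge c\lambda_n\Lambda^{-1-q/2}.$$

It remains to treat the two pure powers. Take $t=n^{-1/(2+p\Gamma)}$ and $N=\lfloor t^{-p}\rfloor$, and divide $[0,1]$ into $2N$ equal intervals. At least $N$ of them have $\mu$-measure at most $1/N$. These satisfy (S.9), so $\mathcal R\ge cn^{-q/(2+p\Gamma)}$.

In case (c) of Proposition 1, take $t=N=1$ and an interval of length $n^{-1/(\Gamma+2\kappa)}$ containing a point of $Z$. Again (S.9) holds, and $\mathcal R\ge cn^{-1/(\Gamma+2\kappa)}$. $\square$
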